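# A TIGHT MEMORY THRESHOLD FOR PEAK-COST CONSTRAINED REINFORCEMENT LEARNING AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the reachability-constrained (RCRL) form of peak-cost constrained reinforcement learning, where a recent analysis reaches a near-optimal Markov policy under nondegeneracy and coverage conditions. We ask how much memory the returned controller needs for such a guarantee to be both unconditional and efficient. Consider finite MDPs with one initial state, no uncertainty set, effective horizon $H\ge100$ and normalized error $\epsilon\le1/(80H^2)$. The answer is $\Theta(\sqrt{H/\epsilon})$ memory states, although the policy to be matched has no memory. Below a universal constant times $\sqrt{H/\epsilon}$, planning is NP-hard. For fixed $\epsilon$, learning with $S$ states and $A$ actions then also needs $\Omega(SA\min\{S,A\})$ simulator queries, which is the size of the whole model when $A\ge S$. Access to the running maximum of the cost changes neither bound. With $7\sqrt{H/\epsilon}$ memory states, a polynomial-time algorithm succeeds from $\widetilde O(SAH^3/\epsilon^2)$ queries.

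## 1 INTRODUCTION

A constrained Markov decision process (CMDP) limits a sum of costs. When one bad step can cause a failure, it is more natural to limit the largest cost. The RCRL formulation does so by placing a maximum inside the Bellman recursion (Fisac et al., 2019; Yu et al., 2022). The resulting problem can have a duality gap (Mukhopadhyay et al., 2026).

Anonymous (2026) weigh two responses to this difficulty. One appends the running maximum of the cost to the state, which enlarges the policy class. The other, which they adopt, keeps Markov policies and descends a surrogate objective. With exact proximal steps, it reaches an $\epsilon$-optimal and $\epsilon$-safe policy in $O(\epsilon^{-3})$ iterations from a safe start. This requires a finite mismatch coefficient and a nondegenerate iterate, and they leave the removal of nondegeneracy open.

One would like to drop these conditions and to work from samples, perhaps at the price of a little memory. We determine that price. Our benchmark is always the best feasible *Markov* policy, so a solution without memory always exists. Memory only affects how hard it is to find a solution.

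**Our contributions.** We treat finite MDPs with one initial state and no uncertainty set. The lower bounds assume $H=(1-\gamma)^{-1}\ge100$ and $\epsilon\le1/(80H^2)$.

- We prove that matching the best Markov policy within $\epsilon$ is NP-hard, even if the output may use $10^{-5}\sqrt{H/\epsilon}$ memory states and exceed the constraint by $\epsilon$ (Theorem 1).
- Under the same memory limit, and for large $S$ and $A$, every learner needs $SA\min\{S,A\}/\exp(O(\log^2(1/\epsilon)))$ queries, whatever its running time (Theorem 2). Both lower bounds survive free access to the clock and the running maximum.
- We show that the memory limit is tight up to a universal constant. With $7\sqrt{H/\epsilon}$ memory states, polynomial time and $\widetilde O(SAH^3/\epsilon^2)$ queries suffice, with no nondegeneracy, coverage or Slater condition (Theorem 3).

In this regime, computation and statistics therefore change at the same point, $\frac12\log_2(H/\epsilon)\pm O(1)$ bits.

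## 2 Related Work

**Hardness for Markov Policies.** Kitamura et al. (2026) give spurious local minima and hardness results for robust MDPs. Gan & Mandal (2026) show that approximating the best stationary policy under subprocess constraints is NP-hard. Theorem 1 addresses a more permissive task, since its output may have an amount of memory that grows without bound as $\epsilon\to0$.

**Sample Complexity and State Augmentation.** For additive constraints, a number of samples nearly linear in $SA$ suffices (Vaswani et al., 2022). Ganguly & Ghosh (2025) obtain such a bound for episodic robust CMDPs, against a per-step feasible benchmark, by tracking a budget with $O(H^2/\epsilon)$ values. Lu & Yi (2026) treat chance constraints with bounded successor support. McMahan (2024) gives approximation schemes for recursively computable constraints. Quadratic dependence on $S$ is known for reward-free exploration (Jin et al., 2020), whereas our reward and cost are fixed and known. We know of no earlier result that locates the memory size at which these problems become tractable.

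**Techniques.** Our algorithm combines four existing ideas: self-generating sets of promised values (Abreu et al., 1990), randomized memory updates on Pareto sets (Basset et al., 2015), monotone sampled value iteration (Sidford et al., 2018), and quadratic-rate approximation of convex curves (Rote, 1992). The lower bounds use multi-prover list agreement (Feige, 1998; Moshkovitz, 2015), the long code (Bellare et al., 1998), and the local indistinguishability of planted and random equations (Bogdanov et al., 2002). Lemma 2 is in the spirit of finite-memory estimation bounds (Leighton & Rivest, 1986; Braverman et al., 2020). The new step is a reduction in which the peak constraint forces a long summation, while the means of doing it without memory is hidden in the MDP.

## 3 Preliminaries and Problem Formulation

**Instances.** An instance is $\langle\mathcal S,\mathcal A,P,\ell,c,\gamma,s_0,b\rangle$, with $S$ states and $A$ actions. The loss (negative reward) $\ell(s,a)$ and the cost $c(s,a)$ lie in $[0,1]$. We write $H=(1-\gamma)^{-1}$.

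**Definition 1** (Controller). *An $M$-state controller $\pi$ consists of an initial memory $m_0\in[M]$, an action rule $\pi(a\mid s,m)$ and a memory update $\psi(m'\mid s,m,a,s')$. Both rules may be randomized. A Markov policy is a controller with $M=1$.*

**Peak-Cost Values.** We evaluate a controller by the RCRL recursion on pairs $(s,m)$:

$$Q(s,m,a)=(1-\gamma)c(s,a)+\gamma\max\big\{c(s,a),\ \mathbb E[V(s',m')\mid s,m,a]\big\},\tag{1}$$

where $V(s,m)=\sum_a\pi(a\mid s,m)Q(s,m,a)$. Its peak value and normalized loss are

$$W(\pi)=V(s_0,m_0),\qquad J(\pi)=(1-\gamma)\,\mathbb E\sum_{n\ge0}\gamma^n\ell(s_n,a_n).$$

We consider only feasible instances, meaning that some Markov policy has $W\le b$. Let $J^\star$ be the least loss of such a policy. A controller is an **$\epsilon$-solution** if

$$J(\pi)\le J^\star+\epsilon,\qquad W(\pi)\le b+\epsilon.\tag{2}$$

Anonymous (2026) omit the factor $1-\gamma$ from $J$. A policy that is $\epsilon$-optimal and $\epsilon$-safe in their sense therefore satisfies (2).

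**Access to the Model.** A *planner* receives the whole instance with rational entries. A *learner* receives everything except $P$. It adaptively queries pairs $(s,a)$, and each query returns an independent draw from $P(\cdot\mid s,a)$.

## 4 The Memory Threshold

**Lower Bounds.** Both lower bounds hold in the following regime.

**Assumption 1.** *$H\ge100$, $\ 0<\epsilon\le1/(80H^2)$, and $1\le M\le10^{-5}\sqrt{H/\epsilon}$.*

**Theorem 1** (Planning below the threshold). *Fix rational $\gamma,\epsilon$ and an integer $M$ satisfying Assumption 1. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time planner returns an $M$-state $\epsilon$-solution on every feasible instance with discount $\gamma$. This holds even when $A$ is bounded by a constant depending on $\epsilon$.*

**Theorem 2** (Learning below the threshold). *There is a universal constant $c_0$ with the following property. Let Assumption 1 hold, put $\Lambda=\exp(c_0\ln^2(1/\epsilon))$, and let $S,A\ge\Lambda$. Suppose a learner outputs an $M$-state controller after at most*

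$$SA\min\{S,A\}/\Lambda$$

*queries. Then on some feasible instance with $S$ states, $A$ actions and discount $\gamma$, its output fails to be an $\epsilon$-solution with probability at least $3/4$.*

The proofs are in Appendix A. They start from the fact that (1) does not charge for mean-preserving fluctuations: a martingale cost process has peak value equal to its initial cost. We choose losses for which the best cost process is a random walk with $\Theta(H)$ steps, and every $\epsilon$-solution must track that walk. Between steps, the current position must pass through a channel in the MDP. A clear channel lets a Markov policy carry the position exactly. Otherwise the controller must use its memory and incurs squared error $\Omega(M^{-2})$ at each step. Finding and using the clear channel is the hard part.

**Upper Bounds.** A constant factor more memory removes both obstacles.

**Theorem 3** (Above the threshold). *Let $\gamma,\epsilon\in(0,1)$. There is a learner that, on every feasible instance and with probability at least $3/4$, returns an $\epsilon$-solution with at most $7\sqrt{H/\epsilon}$ memory states. It makes*

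$$O\!\left(\frac{SAH^3}{\epsilon^2}\log\frac4\epsilon\,\log\frac{2SAH}{\epsilon}\right)$$

*queries and runs in time polynomial in the input size, $H$ and $1/\epsilon$. When $P$ is given, the algorithm is a deterministic planner.*

**Proposition 1** (Estimating the whole model). *With unlimited computation, $O(SAH^2(S+\log A)/\epsilon^2)$ queries give a Markov $\epsilon$-solution with probability at least $3/4$.*

Both are proved in Appendix B. For fixed $\gamma,\epsilon$ in the range of Assumption 1, the results combine as follows.

| Memory states | Planning | Queries when $A=S\to\infty$ |
|---|---|---|
| $1\le M\le10^{-5}\sqrt{H/\epsilon}$ | NP-hard | $\Theta(S^3)$ |
| $M\ge7\sqrt{H/\epsilon}$ | polynomial time | $O(S^2\log S)$ |

**Remark 1** (Running maximum and safe start). Theorems 1 and 2 still hold if the controller reads the time and the running maximum for free. In our instances both are functions of the current state until absorption, after which actions have no effect. The theorems also hold if a feasible starting policy is supplied, since Lemma 1(a) exhibits one.

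**Remark 2** (Nondegeneracy). Theorem 1 persists when the mismatch coefficient $C$ of Anonymous (2026, Definition 2) is at most $21HS/\epsilon$; see Appendix A.4. Unless $\mathrm P=\mathrm{NP}$, dropping nondegeneracy thus rules out their global guarantee in time polynomial in $C$, $H$, $1/\epsilon$ and the input size.

**Remark 3** (Robustness). A single kernel is a rectangular uncertainty set, so the lower bounds apply to the general robust problem. We prove Theorem 3 only for a single kernel.

## 5 Conclusion and Future Work

For $H\ge100$ and $\epsilon\le1/(80H^2)$, efficiently matching the best Markov policy under the RCRL constraint takes $\Theta(\sqrt{H/\epsilon})$ memory states. The useful memory is a promise about future loss and peak value, and the running maximum of past costs cannot replace it.

We have not determined the threshold for larger $\epsilon$ or smaller $H$, and we have not optimized the constants. It is also open whether $\Lambda$ in Theorem 2 can be made polynomial in $1/\epsilon$.

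# A Proofs of the Lower Bounds

Assumption 1 holds throughout this appendix.

## A.1 A common template and notation

**The random walk.** Set

$$T=\lfloor H/100\rfloor,\quad N=4T+4,\quad G=\lceil\epsilon^{-1/2}\rceil,\quad\delta=\frac1{HG},\quad Y=\delta\mathbb Z\cap[0,\tfrac12].$$

We call the elements of $Y$ *levels*. There are $L=|Y|\le1/\epsilon$ of them.

Let $U_0$ be uniform on $Y\cap[\frac18,\frac14]$. Independently, let $\zeta_1,\dots,\zeta_T$ be independent and uniform on the $2G+1$ points of $\delta\mathbb Z\cap[-1/H,1/H]$. Put $U_t=U_0+\zeta_1+\dots+\zeta_t$. Since $U_0$ has at least $1/(9\delta)$ possible values,

$$U_t\in Y,\qquad U_t\le0.26,\qquad\Pr(U_t=y)\le9\delta\ \text{ for all }y.\tag{3}$$

**Definition 2** (Channels and arms). *A channel has finite sets of ports $o$, moves $g$ and lanes $x$. It specifies a distribution $\Gamma_{o,g}$ on lanes for each $(o,g)$, and a reference distribution $\nu$ on lanes. An arm is a distribution $\mu$ on ports.*

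- *The arm is **clear** if there is a decoding map from lanes to $Y$ such that, at every port in the support of $\mu$ and for every $y\in Y$, some move leads surely to a lane decoded as $y$.*
- *The arm is **blind** if every set $F$ of lanes satisfies*

$$\mathbb E_{o\sim\mu}\max_g\Gamma_{o,g}(F)\le\nu(F)+\tfrac14.\tag{4}$$

**The MDP.** Fix a channel, an integer $K$, and an arm $\mu_{h,a}$ for each $(h,a)\in[K]\times\mathcal A$.

The initial state has cost $\frac12$ and loss $0$. With probability $\frac12$ it moves to an absorbing state of cost $1$ and loss $0$. Otherwise it enters the *main part* at the price state $(0,U_0,0)$. From now on, time is counted from this entry, and expectations are conditional on it.

Each stage $t=0,\dots,T$ has four steps.

| Time | State | Action | Cost | Next state |
|---|---|---|---|---|
| $4t$ | price $(t,y,\zeta)$ | $(y',h)\in Y\times[K]$ | $y$ if $t=0$, else $y'$ | selector $(t,y',h)$ |
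| $4t+1$ | selector $(t,y,h)$ | $a\in\mathcal A$ | $y$ | port $(t,y,o)$, $o\sim\mu_{h,a}$ |
| $4t+2$ | port $(t,y,o)$ | move $g$ | $y$ | lane $(t,x)$, $x\sim\Gamma_{o,g}$ |
| $4t+3$ | lane $(t,x)$ | $y\in Y$ | $y$ | price $(t+1,y,\zeta_{t+1})$ |

Surplus actions duplicate a listed action. When $t=T$, the lane action $y$ leads instead to an absorbing state with cost $y$ and loss $(y-B)^2/6$, where

$$B=\tfrac12-2(N-1)/H\ge0.36.$$

Denote this last level by $\widehat U$, and put $\operatorname{err}(\pi)=\mathbb E(\widehat U-U_T)^2$.

The loss at time $0$ is zero. For $1\le n<N$, let $\omega_n=2/H+\zeta_t$ if $n=4t$, and $\omega_n=2/H$ otherwise. The loss at time $n$ is

$$1-\tfrac13\gamma^{N-n}H\omega_nc_n,$$

where $c_n$ is the cost at that time. This is a function of the current state and action. It lies in $[0,1]$ because $1\le H\omega_n\le3$.

No cost in the main part exceeds that of the initial state, so the running maximum there is always $\frac12$.

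## A.2 The constraint forces a summation

**Lemma 1.** *There are numbers $J^\circ$ and $b$, depending only on $\gamma$ and $\epsilon$, such that the following hold for every channel and all arms.*

*(a) Any policy that always chooses level $0$ has $W=b$.*

*(b) If some arm is clear, some Markov policy has $J=J^\circ$ and $W=b$.*

*(c) For $\epsilon'\ge0$, every controller with $J\le J^\circ+\epsilon'$ and $W\le b+\epsilon'$ has $\operatorname{err}\le18\epsilon'$.*

*Proof.* Let $J'$ and $W'$ be the expected normalized loss and expected peak value on entering the main part. The maximum in (1) at the initial state is attained by its second argument, so

$$J=\gamma J'/2,\qquad W=\tfrac12+\gamma W'/2.\tag{5}$$

Put $\lambda=\gamma^N/3$. Since $\gamma^N\ge1-N/H\ge0.92$, we have $1/\lambda\le3.27$. By the choice of losses,

$$J'/\lambda=\kappa_0-\mathbb E\sum_{n=1}^{N-1}\omega_nc_n+\tfrac12\mathbb E(\widehat U-B)^2,\tag{6}$$

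where $\kappa_0$ depends only on $\gamma$.

*A lower bound on the peak value.* Let $\mathcal F_n$ be the history through the state, memory and action at time $n$, and let $Q_n$ be their value under (1). Define

$$p_0=1,\qquad p_1=\tfrac12-U_0,\qquad p_{n+1}=p_n-\omega_n\quad(1\le n<N).$$

Then $p_{n+1}$ is $\mathcal F_n$-measurable, and $p_N=B-U_T>0$ by (3). Also $p_{n+1}\le\gamma p_n$, because $p_1\le\frac12$ and $\omega_n\ge1-\gamma$.

Equation (1) gives $Q_n\ge(1-\tau)c_n+\tau\,\mathbb E[Q_{n+1}\mid\mathcal F_n]$ for every $\tau\in[0,\gamma]$. Taking $\tau=p_{n+1}/p_n$ yields

$$p_nQ_n\ge(p_n-p_{n+1})c_n+p_{n+1}\mathbb E[Q_{n+1}\mid\mathcal F_n].\tag{7}$$

We take expectations and telescope, using $c_0=U_0$ and $Q_N=\widehat U$:

$$W'\ge\mathbb E\Big[(\tfrac12+U_0)U_0+\sum_{n=1}^{N-1}\omega_nc_n+(B-U_T)\widehat U\Big].$$

Adding (6) and completing the square gives

$$J'/\lambda+W'\ge\kappa+\tfrac12\operatorname{err}(\pi),\tag{8}$$

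where $\kappa$ depends only on $\gamma$ and $\epsilon$. Define

$$b=\tfrac12+\tfrac\gamma2\mathbb EU_0,\qquad J^\circ=\tfrac{\gamma\lambda}2(\kappa-\mathbb EU_0).$$

*Part (a).* All costs after time $0$ vanish, so $Q_0=U_0$.

*Part (b).* Consider the following Markov policy. At price state $(t,y,\zeta)$ it chooses level $y+\zeta$ and the selector containing the clear arm. It then pulls that arm. At a port it chooses a move that transmits the level recorded in the state, and at a lane it chooses the decoded level.

Under this policy $c_n=U_{\lfloor n/4\rfloor}$ for $n<N$, and $\widehat U=U_T$. The costs form a martingale, so backward induction in (1) gives $Q_n=c_n$. Hence (7) and (8) are equalities, $W'=\mathbb EU_0$, and $\operatorname{err}=0$.

*Part (c).* By (5) and (8), $\operatorname{err}\le(4\epsilon'/\gamma)(1+1/\lambda)\le18\epsilon'$. □

We use this $b$ as the threshold. Part (a) shows that all our instances are feasible.

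## A.3 Summation over blind arms needs memory

**Lemma 2.** *If all arms are blind, every $M$-state controller has $\operatorname{err}\ge20\epsilon$.*

*Proof.* Suppose $\operatorname{err}<20\epsilon$. Put $\rho=200\sqrt{\epsilon/H}$, so that $\delta\le\rho$ and $M\rho\le1/500$.

Let $\mathcal H_t$ be the history through arrival at the lane of stage $t$, including the updated memory. Define

$$Z_t=\mathbb E[\widehat U\mid\mathcal H_t],\qquad D_t=Z_t-U_t=\mathbb E[\widehat U-U_T\mid\mathcal H_t].$$

Then $(D_t)$ is a martingale with $\mathbb ED_t^2<20\epsilon$. The pairs (state, memory) form a Markov chain, so $Z_t$ takes at most $M$ values at each lane.

Fix $t\ge1$. For $z\in\delta\mathbb Z$, let $F_z$ be the set of lanes at which one of these values lies within $2\rho$ of $z$. A lane belongs to at most $M(4\rho/\delta+1)$ such sets. Hence

$$\sum_z\nu(F_z)\le5M\rho/\delta.\tag{9}$$

Let $X$ be $\zeta_t$ plus a nearest point of $\delta\mathbb Z$ to $Z_{t-1}$. We have $D_t-D_{t-1}=Z_t-Z_{t-1}-\zeta_t$. So if $|D_t-D_{t-1}|\le\rho$, the lane of stage $t$ belongs to $F_X$. The value of $X$ is determined before the port of stage $t$ is drawn. Applying (4) conditionally on the history up to that draw gives

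$$\Pr(|D_t-D_{t-1}|\le\rho)\le\mathbb E\,\nu(F_X)+\tfrac14.\tag{10}$$

By Markov's inequality, $\Pr(|D_{t-1}|>1/H)\le20\epsilon H^2\le\frac14$. Outside this event, and given $\mathcal H_{t-1}$, the variable $X$ is uniform on $2G+1$ of the points $U_{t-1}+i\delta$ with $|i|\le2G$. By (3) and (9),

$$\mathbb E\,\nu(F_X)\le\frac14+\frac1{2G+1}\sum_{|i|\le2G}\mathbb E\,\nu(F_{U_{t-1}+i\delta})\le\frac14+2\cdot9\delta\cdot\frac{5M\rho}{\delta}\le\frac12.$$

Thus (10) gives $\mathbb E(D_t-D_{t-1})^2\ge\rho^2/4$. Martingale increments are orthogonal and $T\ge H/200$. It follows that $\mathbb ED_T^2\ge T\rho^2/4\ge50\epsilon$, a contradiction. □

## A.4 Proof of Theorem 1 and Remark 2

We use the Label Cover theorem (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a map $\phi_{uv}:[R]\to[R]$ on each edge $(u,v)$. A labeling $\chi$ satisfies that edge if $\phi_{uv}(\chi(u))=\chi(v)$. For every $\sigma>0$ there is an $R$ for which it is NP-hard to distinguish the following cases.

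- YES: some labeling satisfies every edge.
- NO: no labeling satisfies more than a fraction $\sigma$ of the edges.

Take $\sigma=1/(16\cdot28\cdot(64L)^2)$.

**The channel.** A port is a tuple $(v,u_1,\dots,u_8)$. The arm $\mu$ draws a right vertex $v$ with probability proportional to its degree, and then eight independent uniform neighbors of $v$. A lane is a pair $(u,w)$ with $w\in Y^R$.

A move is a tuple $(y,\alpha_1,\dots,\alpha_8)\in Y\times[R]^8$. It is *consistent* if all the labels $\phi_{u_jv}(\alpha_j)$ agree. The channel draws $j\in[8]$ and $w\in Y^R$ uniformly. If the move is consistent, it overwrites $w_{\alpha_j}$ with $y$. It outputs $(u_j,w)$. The reference distribution $\nu$ is the law of $(u_1,w)$ with no overwriting.

**In the YES case, $\mu$ is clear.** Decode $(u,w)$ as $w_{\chi(u)}$, and use the moves with $\alpha_j=\chi(u_j)$.

**In the NO case, $\mu$ is blind.** Fix a set $F$ of lanes. Let $f_u(w)$ be the indicator of $(u,w)\in F$, and let $\nu_u=\mathbb E_wf_u$. Define the list

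$$\mathcal L_u=\Big\{\alpha:\max_y\mathbb E[f_u\mid w_\alpha=y]>\nu_u+\tfrac1{16}\Big\}.$$

The functions $\mathbb E[f_u\mid w_\alpha]-\nu_u$ are projections of $f_u-\nu_u$ onto mutually orthogonal subspaces. Their squared norms therefore sum to at most $\frac14$. Each listed label contributes at least $1/(256L)$, so $|\mathcal L_u|\le64L$.

Let $q$ be the probability under $\mu$ that $\phi_{u_1v}(\mathcal L_{u_1})$ meets $\phi_{u_2v}(\mathcal L_{u_2})$. Label each $u$ by a uniform element of its list. Independently, label each $v$ by choosing a uniform neighbor and projecting a fresh uniform element of that neighbor's list. Use arbitrary labels where lists are empty. In expectation this satisfies at least a fraction $q/(64L)^2$ of the edges, so $q\le1/(16\cdot28)$.

There are $28$ pairs of indices. So, except on ports of total probability at most $\frac1{16}$, the eight projected lists are pairwise disjoint. When they are disjoint, a consistent move has $\alpha_j\in\mathcal L_{u_j}$ for at most one $j$. Every move, consistent or not, then satisfies

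$$\Gamma_{o,g}(F)\le\tfrac18\sum_j\nu_{u_j}+\tfrac1{16}+\tfrac18.$$

Averaging over ports proves (4).

**The reduction.** Build the MDP with $K=1$ and all arms equal to $\mu$. It has polynomial size and $A=LR^8$ actions. Run the planner, and compute the error of its output by dynamic programming over (state, memory, $U_t$). In the YES case $J^\star\le J^\circ$, so the error is at most $18\epsilon$ by Lemma 1. In the NO case it is at least $20\epsilon$ by Lemma 2. This decides Label Cover. □

**Proof of Remark 2.** At the initial state, take probability $\epsilon/20$ from the entry transition and spread it uniformly over all non-initial states. Raise the threshold by $\epsilon/20$. Both values of every controller change by at most $\epsilon/20$, so the new instance is feasible.

In the YES case, an $\epsilon$-solution of the new instance satisfies the hypothesis of Lemma 1(c) in the original MDP with $\epsilon'=1.1\epsilon$. Its error there is at most $19.8\epsilon$, so the reduction still works.

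The coefficient $C$ compares occupancies under an active branch, which is either the reward branch or a killed peak branch. Whenever the peak term is active, some active peak branch is not killed at $s_0$, since the continuation value there is at least $\frac12$. Under that branch and under the reward branch, every state has occupancy at least $\gamma\epsilon/(20S)$. No occupancy exceeds $H$, so $C\le21HS/\epsilon$. □

## A.5 Proof of Theorem 2

**Lemma 3** (Clear arms can resemble blind arms). *Let $k=\lceil32\ln L\rceil$, let $d\ge10k$ be an integer, and put $n=\lfloor d/(10k)\rfloor$. There is a channel with $64kdL^{k+1}$ ports, $L$ moves and $kdL$ lanes that admits two priors on arms. One is supported on blind arms and the other on clear arms. The laws of $n$ samples from an arm drawn from the two priors differ by at most $1/20$ in total variation.*

*Proof.* Identify $Y$ with $\mathbb Z_L$. Take a hypergraph on $[k]\times[d]$ with $E=64kdL$ indexed edges. Edge $e$ contains one vertex $v_{e,j}$ from each part $\{j\}\times[d]$. We choose the hypergraph below.

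The ports are the pairs $(e,z)\in[E]\times\mathbb Z_L^k$. A lane is a vertex together with an element of $\mathbb Z_L$. Move $g\in\mathbb Z_L$ leads to $(v_{e,j},z_j+g)$ for a uniform $j$. Let $\nu$ be the law of $(v_{e,j},y)$ for independent uniform $e,j,y$. A *table* $(z_e)_{e\in[E]}$ defines the arm that outputs $(e,z_e)$ for a uniform $e$.

*The clear prior.* Give all vertices and edges independent uniform labels $\chi(\cdot)\in\mathbb Z_L$, and set $z_{e,j}=\chi(v_{e,j})+\chi(e)$. Decode lane $(v,y)$ as $y-\chi(v)$. The move $g=y-\chi(e)$ then transmits $y$.

*The blind prior.* Draw the table uniformly and fix $F$. For each $e$ and $g$, the quantity $\Gamma_{(e,z_e),g}(F)$ is an average of $k$ independent indicators, and its mean does not depend on $g$. By the sub-Gaussian maximal inequality, its expected maximum over $g$ exceeds that mean by at most $\sqrt{\ln L/(2k)}\le\frac18$.

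These maxima lie in $[0,1]$ and are independent across $e$. By Hoeffding's inequality, (4) fails for $F$ with probability at most $\exp(-E/32)=\exp(-2kdL)$. A union bound over the $2^{kdL}$ sets shows that the arm is blind with probability at least $0.99$. The blind prior is the uniform table conditioned on this event.

*Comparing samples.* The sampled edge indices have the same law under uniform and clear tables. Suppose the incidence graph of the distinct sampled edges and their vertices is a forest. Root each tree and reveal the labels outward. Each entry $z_{e,j}$ then involves one fresh uniform label. So the observed entries of a clear table are independent and uniform, exactly as for a uniform table.

Now choose all the $v_{e,j}$ independently and uniformly in their parts. Consider a cycle through $r\ge2$ distinct sampled edges. There are at most $(nk)^r$ choices of its edges and of the parts containing its vertices. Consecutive parts on a cycle differ, so its $r$ required coincidences involve disjoint pairs of variables. They hold with probability $d^{-r}$.

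A cycle thus occurs with probability at most $\sum_{r\ge2}(nk/d)^r\le1/90$. Fix a hypergraph for which this bound holds over the sampled indices alone. The total variation distance is then at most $1/90+1/100<1/20$. □

*Proof of Theorem 2.* Use the channel of Lemma 3. When $K\le d$, the MDP has at most $\Lambda_0d$ states, where $\Lambda_0=\exp(O(\ln^2(1/\epsilon)))$. This follows from $T,G,L\le1/\epsilon$ and $k=O(\ln(1/\epsilon))$. Choose

$$d=\lfloor S/\Lambda_0\rfloor,\qquad K=\min\{d,\lfloor A/L\rfloor\},$$

and add unreachable states to make the total exactly $S$. There are $I=KA$ arms. If $c_0$ is large enough and $S,A\ge\Lambda$, then

$$d\ge10k,\qquad I\ge10(T+1)/\epsilon,\qquad nI/10\ge SA\min\{S,A\}/\Lambda.$$

It is therefore enough to defeat a learner that makes at most $nI/10$ queries. A query at a selector state gives one sample of one arm. Other queries reveal nothing about the arms.

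In experiment $0$, draw all arms independently from the blind prior and run the learner. Let $w_i$ be the probability that its output, run in the main part of this MDP, ever pulls arm $i$. Call $i$ *neglected* if it was sampled at most $n$ times and $w_i\le\epsilon$.

At most $I/10$ arms are sampled more than $n$ times. Since $\sum_iw_i\le T+1$, at most $I/10$ arms have $w_i>\epsilon$. Hence some fixed $i$ is neglected with probability at least $4/5$.

In experiment $1$, draw arm $i$ from the clear prior instead. Couple the experiments so that they share the other arms, their sample sequences and all remaining randomness. By Lemma 3, we can also make the first $n$ samples of arm $i$ agree with probability at least $19/20$. So with probability at least $3/4$, arm $i$ is neglected and both experiments output the same controller.

On that event, the controller has error at least $20\epsilon$ in the MDP of experiment $0$, by Lemma 2. Trajectories that never pull arm $i$ have equal probabilities in the two MDPs, and $(\widehat U-U_T)^2\le1$. Its error in the MDP of experiment $1$ is therefore at least $20\epsilon-w_i\ge19\epsilon$.

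That MDP has a clear arm, so by Lemma 1(b,c) the controller is not an $\epsilon$-solution. Averaging over the priors gives a fixed instance on which the learner fails with probability at least $3/4$. □

# B Proofs of the Upper Bounds

## B.1 Value pairs and convex frontiers

Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,1)$. Define

$$\Phi_{s,a}(x)=\Big((1-\gamma)\ell(s,a)+\gamma x_1,\ \ (1-\gamma)c(s,a)+\gamma\max\{c(s,a),x_2\}\Big).$$

This map is monotone, has convex coordinates and preserves $[0,1]^2$. It also satisfies $\Phi_{s,a}(x+t\mathbf 1)\le\Phi_{s,a}(x)+\gamma t\mathbf 1$ for $t\ge0$. A controller's pairs (normalized loss, peak value) form the fixed point of the monotone contraction

$$(\mathcal Bx)(s,m)=\sum_a\pi(a\mid s,m)\,\Phi_{s,a}\big(\mathbb E[x(s',m')\mid s,m,a]\big).$$

The *frontier* of a convex polygon in $[0,1]^2$, possibly degenerate, is its set of minimal points. It is a polygonal path of $\ell_1$-length at most $2$. Each edge points in a direction $(1-\alpha,-\alpha)$, and its *parameter* $\alpha\in(0,1)$ decreases along the path. Along such an edge, the functional $h_\beta(x)=\beta x_1+(1-\beta)x_2$ changes by $\beta-\alpha$ per unit of $\ell_1$-length.

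Given polygons $\mathcal K(s)$, a *selection* is a map $f$ with $f(s)\in\mathcal K(s)$ for all $s$. For a distribution $q$ on states, write $qf=\sum_sq(s)f(s)$.

**Lemma 4** (Few selections suffice). *Let $1/\eta$ be an integer, and let all vertices of the polygons lie in $(\eta\mathbb Z)^2$. From the polygons alone, one can compute a set $\mathcal D$ of at most $1+S/\eta^2$ selections with the following property. For every distribution $q$ and every selection $f$, some $f'\in\mathcal D$ has $qf'\le qf+\eta\mathbf 1$.*

*Proof.* Start every state at the beginning of its frontier. Traverse the edges of all the frontiers one at a time, in nonincreasing order of parameter. This gives a path of selections with at most $S/\eta$ edges.

Its image $\mathcal C$ under $q$ also has nonincreasing parameters, so $\mathcal C+\mathbb R_+^2$ is closed and convex. For each $\beta\in[0,1]$, some selection on the path minimizes $h_\beta$ at all states simultaneously. Hence $h_\beta(qf)\ge\min_{\mathcal C}h_\beta$ for all $\beta$. By separation, $qf\in\mathcal C+\mathbb R_+^2$.

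Divide each edge into $1/\eta$ equal pieces, and let $\mathcal D$ consist of the starting selection and all division points. Every selection on the path is within $\eta$ of a member of $\mathcal D$ in sup norm. □

**Lemma 5** (Small menus). *For a convex polygon $\mathcal K\subseteq[0,1]^2$ and an integer $p\ge1$, there is a menu of at most $2p$ points of $\mathcal K$ such that, for each $x\in\mathcal K$, some convex combination of menu points is at most $x+2p^{-2}\mathbf 1$.*

*Proof.* Take $p+1$ points that divide the frontier into arcs of equal $\ell_1$-length. Add a minimizer of $h_{i/p}$ for each $i=1,\dots,p-1$.

Between consecutive menu points, the frontier has length at most $2/p$. Its parameters there lie in an interval of length $1/p$. Indeed, if $i/p$ were strictly between two of them, every minimizer of $h_{i/p}$ would lie inside the arc.

It suffices to treat a point $x$ on such an arc. The parameter $\beta$ of the arc's chord is an average of the arc's parameters. So $h_\beta(x)$ differs by at most $2/p^2$ from the constant value of $h_\beta$ on the chord. Since $h_\beta(\mathbf 1)=1$, the point $x+t\mathbf 1$ lies on the line of the chord for some $|t|\le2/p^2$. It lies on the chord itself, because $x_1-x_2$ increases along the arc and is unchanged by adding $t\mathbf 1$. □

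## B.2 Proof of Theorem 3

*Step 1: growing the polygons.* Let $1/\eta=\lceil16H/\epsilon\rceil$ and $r=\lceil H\ln(4/\epsilon)\rceil$. Start with $\mathcal K_0(s)=\{\mathbf 1\}$.

In round $i=0,\dots,r-1$, obtain $\mathcal D_i$ from $\mathcal K_i$ by Lemma 4. Then estimate each row $P_{s,a}=P(\cdot\mid s,a)$ by $\widehat P_{s,a}$ using fresh samples. For each $s$, $a$ and $f\in\mathcal D_i$, form

$$x_{s,a,f}=\operatorname{round}\big(\Phi_{s,a}(\widehat P_{s,a}f)+\eta\mathbf 1\big).$$

Here each coordinate is rounded up to a multiple of $\eta$ and then capped at $1$. Let $\mathcal K_{i+1}(s)$ be the convex hull of $\mathcal K_i(s)$ and these points.

The set $\mathcal D_i$ is fixed before the samples of round $i$ are drawn. Take $O(\eta^{-2}\log(2SAH/\epsilon))$ samples per row and round. By Hoeffding's inequality and a union bound, with probability at least $3/4$ we have $\|(\widehat P_{s,a}-P_{s,a})f\|_\infty\le\eta$ for all $i,s,a$ and $f\in\mathcal D_i$. This gives the stated number of queries. On this event,

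$$\Phi_{s,a}(P_{s,a}f)\le x_{s,a,f}\le\Phi_{s,a}(P_{s,a}f)+3\eta\mathbf 1.\tag{11}$$

A planner takes $\widehat P=P$, in which case (11) always holds.

*Step 2: reaching the benchmark.* Let $\pi^\star$ be an optimal feasible Markov policy, with value pairs $x^\star(s)$. Put $e_0=1$ and $e_{i+1}=\gamma e_i+4\eta$. We claim that $\mathcal K_i$ has a selection $f\le x^\star+e_i\mathbf 1$.

This holds for $i=0$. Given such an $f$, Lemma 4 and (11) provide, for each $(s,a)$, a point of $\mathcal K_{i+1}(s)$ that is at most $\Phi_{s,a}(P_{s,a}x^\star)+e_{i+1}\mathbf 1$. Averaging these points over $\pi^\star(\cdot\mid s)$ proves the claim.

We have $e_r\le\gamma^r+4H\eta\le\epsilon/2$. Let $x^0$ minimize $x_1$ over the points of $\mathcal K_r(s_0)$ with $x_2\le b+\epsilon/2$. Then

$$x^0\le(J^\star,b)+\tfrac\epsilon2\mathbf 1.\tag{12}$$

*Step 3: keeping promises.* A *recipe* for $x\in\mathcal K_r(s)$ is a distribution $\pi$ on actions together with selections $f_a$ of $\mathcal K_r$ such that

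$$\sum_a\pi(a)\Phi_{s,a}(P_{s,a}f_a)\le x.$$

The point $\mathbf 1$ has a recipe with any action and $f_a\equiv\mathbf 1$. By (11), and because the polygons only grow, $x_{s,a,f}$ has the recipe that plays $a$ and uses $f$.

Suppose points $x^j$ have recipes $(\pi^j,f^j)$. A convex combination $\sum_j\theta_jx^j$ then has the recipe

$$\pi=\sum_j\theta_j\pi^j,\qquad f_a=\sum_j\frac{\theta_j\pi^j(a)}{\pi(a)}f_a^j\quad\text{when }\pi(a)>0.$$

This follows from the convexity of $\Phi_{s,a}$ and of the polygons. So a recipe for any point of $\mathcal K_r(s)$ can be computed without knowing $P$.

*Step 4: the controller.* Put $p=\lceil2\sqrt{H/\epsilon}\rceil$ and $\Delta=2/p^2\le\epsilon/(2H)$. Give each state the menu of Lemma 5, and add $x^0$ to the menu of $s_0$. Memory $m$ at state $s$ names a menu point $x(s,m)$, and the initial memory names $x^0$. This uses at most $2p+1\le7\sqrt{H/\epsilon}$ memory states.

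At $(s,m)$, the controller draws $a$ from the recipe of $x(s,m)$. On reaching $s'$, it draws $m'$ so that the mean of $x(s',m')$ is at most $f_a(s')+\Delta\mathbf 1$. Lemma 5 makes this possible.

Hence $\mathcal Bx\le x+\gamma\Delta\mathbf 1$, and so $\mathcal B(x+H\Delta\mathbf 1)\le x+H\Delta\mathbf 1$. Iterating $\mathcal B$ shows that the true value pairs are at most $x+\frac\epsilon2\mathbf 1$. Together with (12), this proves (2).

Each polygon has $O(1/\eta)$ grid vertices. Every step uses sorting or planar convex geometry on polynomially many rationals of polynomial length. The running time is therefore as claimed. □

## B.3 Proof of Proposition 1

Draw $O(H^2(S+\log A)/\epsilon^2)$ samples per row. Apply Hoeffding's inequality with a union bound over all rows and all $2^S$ subsets of states. With probability at least $3/4$, every empirical row is within $\epsilon/(2H)$ of the true row in total variation.

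On this event, the true and empirical operators $\mathcal B$ of any Markov policy differ by at most $\gamma\epsilon/(2H)$ on $[0,1]^2$-valued functions. Their fixed points thus differ by at most $\epsilon/2$.

Output a Markov policy of least empirical loss among those with empirical peak value at most $b+\epsilon/2$. The policy $\pi^\star$ is one of the candidates, so the output satisfies (2). □
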